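# Gaps, Star Discrepancy and Total Variation for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy based sequential partition (DSP) decides whether to split a cell from its star discrepancy, but decides where to split from one-dimensional statistics called gaps. We ask whether the gaps can overlook a non-uniform cell when the density is log-concave. We prove that, with at least three bins per coordinate and pairwise correlations bounded away from $\pm1$, the total variation distance from a log-concave density on $[0,1]^d$ to the uniform one is at most a constant times the sum of its $d$ gaps. The constant does not depend on $d$. Consequently, for every log-concave density on the cube, this distance is at most $Cd$ times the star discrepancy, and the order $d$ is optimal. We deduce that DSP with at least three bins is $L^1$-consistent for all log-concave densities on the cube. For those bounded away from zero, its error is $O(N^{-1/(2d+2)})$, and this exponent is exact in the worst case.

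## 1 Introduction

A piecewise constant density estimate is accurate when the true distribution is nearly uniform on each cell. A partition method therefore has to recognize non-uniform cells and find useful cuts in them.

The DSP algorithm of Li, Yang and Wong [1] uses a different statistic for each task. It tests a cell by its star discrepancy, which depends on the joint distribution. It then cuts at the largest gap, which depends only on the marginals. The marginal discrepancies bound the star discrepancy from below, and [1] uses this to save computation. No reverse bound holds in general, since every copula has zero gaps. Nor does small star discrepancy imply small total variation, as a fine checkerboard shows.

Neither obstacle is present for a log-concave density, apart from one exception: two coordinates may be nearly equal, or nearly mirror images. Log-concavity is a natural assumption here because every cell inherits it, however the cell was chosen.

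Our contributions are as follows:

- For log-concave densities on the cube with correlations bounded away from $\pm1$, we bound the distance to uniformity by the coordinate means and variances, and hence by the gaps. The bound is linear and its constant is dimension-free.
- With no condition on correlations, we show that total variation and star discrepancy of a log-concave density differ by a factor $O(d)$, which is sharp.
- We prove $L^1$ convergence of DSP, with at least three bins, for log-concave densities. We find its worst-case rate exponent for those bounded away from zero.
- We give a polynomial-time uniformity test for log-concave densities on the cube that uses $O(d/\varepsilon^2)$ observations.

## 2 Related work

Earlier work falls into two groups. The first concerns DSP. An $O(N^{-1/2})$ bound for probabilities of rectangles is stated in [1]. Lei, Qu, Shao and Xiong [2] prove a bound for anchored rectangles with an additional factor equal to the number of cells. Neither concerns total variation or the choice of cuts, and we use neither. Because star discrepancy is NP-hard to compute [3], the authors of [2] also propose to compare only moments of order at most two, and support this by experiments. Theorem 2 shows that these moments do certify uniformity on a log-concave cell.

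The second group concerns shape constraints. The closest results we know are due to De, Nadimpalli and Servedio [4, 5]. They show that truncating a standard Gaussian to a convex set must move its mean or its expected squared norm, and obtain an $O(d/\varepsilon^2)$-sample test. Rubinfeld and Servedio [6] treat monotone distributions. The Gaussian argument identifies the loss in second moment with a derivative of the measure under dilation. On the cube that derivative is a boundary term, and the direct analogue is false because of thin diagonal strips.

Weak convergence of log-concave densities to a density implies convergence in total variation [7]. Quantitative comparisons between several metrics appear in [8]. The qualitative rigidity in our Lemma 6 is close to the equality case of the Prékopa–Leindler inequality [9] and to work on unimodal copulas [10], and we claim no novelty for it. Revealing one coordinate at a time while tracking variances is also a known method [11, 12]. The new step is Lemma 8: revealing the coordinate of smallest variance decreases a capped total variance deficit in expectation.

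## 3 The algorithm

### 3.1 Notations and definitions

Let $U$ be the uniform law on $\Omega=[0,1]^d$, and let $m$ be the number of bins. For $X\sim P$ on $\Omega$, the star discrepancy, the gaps and the distance to uniformity are
$$D^*(P)=\sup_{a\in\Omega}\Big|P([0,a))-\prod_j a_j\Big|,\qquad g_j(P)=\max_{0<k<m}\Big|P\Big(X_j<\frac km\Big)-\frac km\Big|,$$
$$\mathrm{TV}(P)=\sup_{A\text{ Borel}}|P(A)-U(A)|.$$
Thus $\max_jg_j\le D^*\le \mathrm{TV}$. We also put
$$\mu_j=EX_j-\tfrac12,\qquad v_j=\tfrac1{12}-\operatorname{Var}X_j,\qquad \Delta=\sum_jv_j,\qquad \rho=\max_{i\ne j}|\operatorname{Corr}(X_i,X_j)|,$$
with $\rho=0$ if $d=1$. We call $v_j$ the *deficit* of coordinate $j$. It is nonnegative for log-concave laws (Lemma 6).

We write $|\cdot|$ for Euclidean norm and for volume. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.2 Partition by gaps and discrepancy

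For a box $R$, let $P_R$ be the law $P$ conditioned on $R$ and rescaled to $\Omega$. Let $P_N$ be the empirical law of $N$ iid observations, and put $\tau=\theta/\sqrt N$. Starting from $\Omega$, DSP cuts a nonempty cell $R$ whenever
$$P_N(R)\,D^*\big((P_N)_R\big)>\tau .$$
It cuts at a coordinate $j$ and relative position $k/m$ that attain the largest gap of $(P_N)_R$. On each of the $L$ final cells, the estimate is $\hat p=P_N(R)/|R|$.

## 4 Theoretical results

Proofs are in the supplementary material. We begin in dimension one.

**Lemma 1.** *If $m\ge3$, every law with a log-concave density on $[0,1]$ satisfies $\mathrm{TV}\le Cg_1$.*

Our main theorem extends this to all dimensions.

**Theorem 2.** *For each $\rho_0<1$ there is a constant $C(\rho_0)$ with the following property. In every dimension $d$, if $P$ has a log-concave density on $[0,1]^d$ and $\rho\le\rho_0$, then*
$$\mathrm{TV}(P)\le C(\rho_0)\,\big(|\mu|+\Delta\big).\tag{1}$$
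*If also $m\ge3$, then*
$$\mathrm{TV}(P)\le C(\rho_0)\sum_{j=1}^dg_j(P).\tag{2}$$

For a product law, (2) follows from Lemma 1 and the triangle inequality. The theorem gives the same bound with no independence assumption. For the uniform law on a convex body $A\subset\Omega$, the left side is the missing volume $1-|A|$.

Star discrepancy detects large correlations, so it needs no side condition.

**Corollary 3.** *Every law with a log-concave density on $[0,1]^d$ satisfies*
$$D^*(P)\le \mathrm{TV}(P)\le Cd\,D^*(P).$$

**Remark 4.1.** The guarantee in [1] is restricted to rectangles, and its authors contrast this with total variation. On a log-concave cell, passing from anchored rectangles to all Borel sets costs only a factor $Cd$.

Corollary 3 controls the cells that DSP keeps, and Theorem 2 controls the cells that it cuts. Together they give the following.

**Theorem 4.** *Run DSP with $m\ge3$ on $N$ iid observations from a log-concave density $p$ on $[0,1]^d$.*

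*(a) For fixed $\theta>0$, $\|\hat p-p\|_1\to0$ in probability.*

*(b) Suppose that $1/M\le p\le M$ and $(\log^2N/N)^{(d+1)/(d+2)}\le\tau\le1$. For $N\ge N_0$, with probability at least $1-1/N$,*
$$\|\hat p-p\|_1\le C\tau^{1/(d+1)},\qquad L\le C\tau^{-d/(d+1)}\log N .$$

*(c) For $p(x)=1+d^{-1}\sum_j(x_j-\frac12)$, on the event in (b),*
$$\|\hat p-p\|_1\ge c\,\tau^{1/(d+1)}(\log N)^{-1/d}.$$

*Here $c$, $C$ and $N_0$ depend only on $d,m,M$.*

A fixed $\theta$ thus gives the rate $N^{-1/(2d+2)}$. Letting $\theta$ decrease to the bottom of the allowed range gives $(\log^2N/N)^{1/(d+2)}$. These rates describe DSP; other estimators can exploit log-concavity to converge faster [13].

## 5 Examples and an application

### 5.1 Sharpness

**1)** The factor $d$ in Corollary 3 is needed, and the sum in (2) cannot be replaced by a maximum. Let $P$ be uniform on $[r,1]^d$, with $r=\varepsilon/d$ and $\varepsilon\le1/2$. Then $\mathrm{TV}=1-(1-r)^d\ge\varepsilon/2$. Each marginal distribution function $F$ satisfies $0\le a-F(a)\le2r(1-a)$. Hence
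$$D^*\le2r\sup_a\sum_j(1-a_j)\prod_{i\ne j}a_i\le 2\varepsilon/d.$$

**2)** The condition on $\rho$ is needed. The uniform law on $\{|x_1-x_2|\le w\}$ has $\mu=0$ and gaps and deficits $O(w)$, while $\mathrm{TV}\to1$ as $w\to0$.

**3)** Three bins are needed in (2). For $m=2$, every density symmetric about the center of the cube has zero gaps.

### 5.2 Testing uniformity

**Corollary 5.** *Let $0<\varepsilon\le1$. There is a polynomial-time test that uses $O(d/\varepsilon^2)$ observations from a log-concave density on $[0,1]^d$ and distinguishes $P=U$ from $\mathrm{TV}(P)\ge\varepsilon$ with error probability at most $1/10$. It uses only the first two sample moments.*

## 6 Conclusion

For log-concave densities, gaps on at least three bins control the whole distribution on a cell, unless two coordinates are almost perfectly correlated. This connects the splitting rule of DSP to its stopping rule and yields convergence in total variation. We do not know whether the rate in Theorem 4(b) persists when the density is allowed to vanish.

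## Supplementary material

We use the following known facts.

- **(F1)** Log-concavity is preserved by marginals, conditionals, restriction to convex sets and weak limits. A log-concave law has a bounded log-concave density on the affine hull of its support (Prékopa; Borell [14]).
- **(F2)** If log-concave densities converge weakly to $U$, they converge to $1$ in $L^1$ and locally uniformly inside the cube [7].
- **(F3)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|x|}$ [13].
- **(F4)** A martingale with increments $\eta_n$ satisfies $E|\sum\eta_n|\le CE(\sum\eta_n^2)^{1/2}$ [15].

### A. Dimensions one to three

**Proof of Lemma 1.** Let $f$ be the density. We may assume that $g=g_1$ is small. Put $s=\lfloor m/3\rfloor/m\in[\frac15,\frac13]$. The average of $f$ on each of $[0,s]$, $[s,1-s]$ and $[1-s,1]$ is $1+O(g)$.

So $f\ge1-Cg$ at some point of each outer interval, and by log-concavity throughout the middle one. Hence $\int_s^{1-s}|f-1|\le Cg$. We can therefore find three points, at least $1/15$ apart, at which $|\log f|\le Cg$. Concavity gives $\log f\le Cg$ on $[0,1]$, so $\mathrm{TV}=\int(f-1)_+\le Cg$. ∎

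From now on we translate the cube to $Q_d=[-\frac12,\frac12]^d$, so that $\mu=EX$.

**Lemma 6.** *(a) A log-concave law on $Q_1$ has $v_1\ge0$, with equality only for the uniform law. (b) A log-concave law on $Q_k$ with uniform marginals and $\rho<1$ is uniform.*

*Proof.* (a) Point masses are clear, so let $f$ be the density. Choose a density $f_a\propto e^{ax}$ on $Q_1$ with the same mean. The set $\{f\ge f_a\}$ is an interval, with endpoints $s,t$ say. Integrating $(x-s)(x-t)(f-f_a)\le0$ gives $\operatorname{Var}f\le\operatorname{Var}f_a$, with equality only if $f=f_a$ a.e. Under $f_a$ the binary digits of $X+\frac12$ are independent. So $\operatorname{Var}f_a\le\sum_{n\ge1}4^{-n-1}=1/12$, with equality only if $a=0$.

(b) For $z\in Q_k$ put $Q^\lambda=z+\lambda(Q_k-z)$. Since $\rho<1$, the two-dimensional marginals have bounded densities. Bonferroni's inequalities give
$$P(Q^\lambda)=1-k(1-\lambda)+O((1-\lambda)^2)\qquad(\lambda\uparrow1).$$
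Let $p$ be the density on the affine hull, which has dimension $k'\le k$, and let $A=\{p>0\}$. For $z\in A$,
$$P(Q^\lambda)\ge\lambda^{k'}\int_Ap(x)^\lambda p(z)^{1-\lambda}dx\ge\lambda^{k'}\Big(1+(1-\lambda)E\log\frac{p(z)}{p(X)}\Big).$$
Thus $k-k'+\log p(z)\le E\log p(X)$. Averaging over $z\sim P$ shows that $k'=k$ and that $p$ is a.e. constant on $A$.

Now take $z$ interior to $A$. The function $s\mapsto|(z+s(A-z))\cap Q_k|^{1/k}$ is nondecreasing, tends to $1$, and is concave by the Brunn–Minkowski inequality. It equals $s\,(|A|P(Q^{1/s}))^{1/k}$, so its right derivative at $s=1$ vanishes. Hence $|A|=1$. ∎

Call a law *regular* if its density on the closed cube is $e^{-V}$, with $V$ smooth and strongly convex. Marginals and conditionals of regular laws are regular, and their deficits are positive.

**Lemma 7.** *Let $k\le3$. Let $p$ be a regular density on $Q_k$ with $\rho\le1/2$ and $\Delta$ below a small absolute constant. Then $|\mu|^2\le C\Delta$ and*
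$$\log p(x)=12\langle\mu,x\rangle+\ell(x)-\phi(x),$$
*where $\ell$ is affine with $|\ell|\le C\Delta$, and $\phi\ge0$ is convex with $\phi(0)=0$ and $\int(1-e^{-\phi})\le C\Delta$. In particular, $\|p-1-12\langle\mu,\cdot\rangle\|_1\le C\Delta$.*

*Proof.* Write $\log p=\log p(0)+\langle a,x\rangle-\phi$ with $a=\nabla\log p(0)$. Put $\psi=1-e^{-\phi}$ and $u=\int\psi$. By compactness, Lemma 6 and (F2), as $\Delta\to0$ we have $a\to0$, $u\to0$, and $\phi\to0$ locally uniformly. The symbol $o(\cdot)$ refers to this limit. Since $\int p=1$,
$$|\log p(0)|\le C(u+|a|^2),\qquad\|p-(1+\langle a,x\rangle+u-\psi)\|_1\le C|a|^2+o(u).\tag{3}$$
Integrating against $x$ gives $|12\mu-a|\le C(u+|a|^2)$. So it suffices to show that $u+|a|^2\le C\Delta$.

For fixed $\lambda\in(0,1)$ we have $\phi(x)\ge\phi(\lambda x)/\lambda$, and $\phi(\lambda x)\to0$ uniformly. Thus $\psi(\lambda x)\le(\lambda+o(1))\psi(x)$, and
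$$\int_{\lambda Q_k}\psi\le(\lambda^{k+1}+o(1))\,u.\tag{4}$$

Let $k=1$. Since $x^2=\frac12\int_0^1\lambda\mathbf 1\{|x|>\lambda/2\}\,d\lambda$, (4) gives $\int x^2\psi\ge(\frac18-o(1))u$. The variance of $f_a$ is $\frac1{12}-\frac{a^2}{240}+O(a^4)$. Multiplying $f_a$ by $1-\psi$ and renormalizing changes it by $-\int(x^2-\frac1{12})\psi+o(u)$. Therefore $\Delta\ge(1-o(1))(a^2/240+u/24)$.

Let $k=2$ or $3$. Take $\lambda=0.9$ and $h=\sum_j(\mathbf 1\{|x_j|>\lambda/2\}-0.1)$. By (4),
$$\int h\psi\ge(1-0.9^{k+1}-0.1k-o(1))\,u\ge0.04\,u.$$
The case $k=1$, applied to the marginals, gives $|\int hp|\le C\Delta$ and $|\mu|^2\le C\Delta$. Now (3) yields $u\le C(\Delta+|a|^2)$ and $|a|\le C(\sqrt\Delta+u)$. Since $u\to0$, the claim follows. ∎

### B. Revealing one coordinate

**Lemma 8.** *There are absolute constants $\kappa_0,\alpha,K,C>0$ with the following property. Let $X$ be regular on $Q_d$, with $\rho\le1/2$ and $\Delta\le\kappa\le\kappa_0$. Write $X=(T,Z)$, where $T$ is a coordinate with the largest deficit $r$, and let $f$ be the density of $T$. Let $b(t)$ and $\Delta(t)$ be the mean and the total deficit of $Z$ given $T=t$. Put $G=\{|T|\le\frac12-Kr\}$. Then there is a number $\xi\ge0$ such that:*

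*(a) $P(G^c)\le Cr$. On $G$, the conditional law of $Z$ has $\rho\le1/2$. Moreover,*
$$E\big[\,|\log f(T)-12(ET)(T-ET)|\,;G\big]\le Cr.$$

*(b) $E[\min(\Delta(T),\kappa);G]\le\Delta-\alpha(r+\xi)$.*

*(c) $(b(T)-EZ)\mathbf 1_G=Y_1+Y_2$, where $Y_1,Y_2$ are functions of $T$ with*
$$EY_1=0,\qquad E|Y_1|^2\le C\kappa r,\qquad E|Y_2|\le C(r+\xi).$$

*(d) $|\operatorname{Cov}(T,Z)|^2\le C\kappa r$, and $\|\operatorname{Cov}X\|_{\rm op}\le1$.*

*Proof.* We use induction on $d$, allowing $Z$ to be empty. The induction hypothesis enters only through $\|\operatorname{Cov}Z\|_{\rm op}\le1$ and in the last paragraph, so constants do not accumulate. We choose a large constant $K_0$, then $K$, and finally $\kappa_0$. The constants in (5)–(10) do not depend on these choices.

For every unit vector $e$ and Borel set $B$,
$$E\big[\,|\langle e,Z-EZ\rangle|\,;T\in B\big]\le C|B|.\tag{5}$$
To see this, write $\langle e,Z-EZ\rangle=a(T-ET)+\sigma S$, where $S$ has mean zero and unit variance and is uncorrelated with $T$. Then $|a|\le4$ and $\sigma\le1$. Apply (F3) to the standardized pair $(T,S)$.

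**Step 1: the slices are nearly uniform.** Put $w(t)=\frac12-|t|$. Lemma 7 gives
$$\log f(t)=12(ET)t+O(r)-\phi_0(t),\qquad (ET)^2\le Cr.$$
The function $1-e^{-\phi_0}$ increases away from $0$ and has integral $O(r)$, so it is $O(r/w(t))$. For large $K_0$ it follows that $\int_{w\ge K_0r/4}\phi_0\le Cr$.

Let $w_l=2^{-l}$, and choose $n$ with $K_0r\le w_n<2K_0r$. For $2\le l\le n$ define
$$I_l=\{t:w_l\le w(t)\le2w_l\},\qquad\varepsilon_l=r+\max\{\phi_0(t):w(t)\ge w_l/2\},$$
and put $I=\bigcup_lI_l$. Monotonicity of $\phi_0$ on each side of $0$ gives
$$\sum_lw_l\varepsilon_l\le Cr.\tag{6}$$
In particular, $\varepsilon_l\le C/K_0$. Also $f\le2$ everywhere, and $f\ge1/2$ where $w\ge w_n/2$.

Let $S$ now consist of one or two coordinates of $Z$. The total deficit of $(T,S)$ is at most $3r$, by the choice of $T$. By Lemma 7, its log-density is $12(tET+\langle s,ES\rangle)-\phi(t,s)$ plus an affine function of size $O(r)$, and $|ES|^2\le Cr$. Integrate the density in $s$ and compare with $f(t)$. Since $\int e^{12\langle s,ES\rangle}ds=1+O(r)$, we obtain
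$$\int(1-e^{-\phi(t,s)})\,ds\le C\varepsilon_l\qquad\text{when }w(t)\ge w_l/2.\tag{7}$$

So for $t\in I_l$, the conditional density of $S$ is within $C\varepsilon_l$ of $1+12\langle s,ES\rangle$ in $L^1$. The conditional deficits $v_j(t)$ and the off-diagonal conditional covariances are therefore $O(\varepsilon_l)$. This proves (a) when $K_0$ is large and $K\ge2K_0$.

**Step 2: the conditional mean moves slowly.** A nonnegative convex function $\varphi$ on $Q_1$ with $\int(1-e^{-\varphi})\le\varepsilon\le1/8$ is at most $8\varepsilon$ on $[-\frac14,\frac14]$. Indeed, it is at least $\varphi(s)$ on one whole side of $s$.

Fix a smooth probability density $\omega$ supported in $[-\frac14,\frac14]$. Take $S=Z_j$ in Step 1, let $p_j$ be the density of $(T,Z_j)$, and put
$$\beta_j(t)=\frac1{12}\int\omega(s)\,\partial_s\log p_j(t,s)\,ds.$$
Apply Lemma 7 to the law of $Z_j$ given $T=t\in I$, and integrate by parts. The observation above gives
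$$|\beta_j(t)-b_j(t)|\le Cv_j(t),\qquad\int\omega(s)\,\phi_{ss}(t,s)\,ds\le Cv_j(t).$$
By the same observation and (7), the convex function $\bar\phi(t)=\int\omega(s)\phi(t,s)\,ds$ lies in $[0,C\varepsilon_l]$ where $w\ge w_l/2$. Hence $\int_{I_l}\bar\phi''\le C\varepsilon_l/w_l$.

Convexity gives $\phi_{st}^2\le\phi_{tt}\phi_{ss}$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{I_l}|\beta_j'|\Big)^2\le C\,\frac{\varepsilon_l}{w_l}\int_{I_l}v_j(t)\,dt.$$
This bound can be summed over $j$ with no loss in the dimension. Likewise, $|\beta(t)-b(t)|^2\le C\varepsilon_l\Delta(t)$ on $I_l$.

Let $\bar b=E[Z\mid T\in I_2]$. Adding the oscillations of $\beta$ from $I_2$ outwards, we get $|b-\bar b|\le C\,H[\Delta(\cdot)]$ on $I$, where
$$H[F](t)=\sum_{i=2}^l\Big(\frac{\varepsilon_i}{w_i}\int_{I_i}F\Big)^{1/2}+\big(\varepsilon_lF(t)\big)^{1/2}\qquad(t\in I_l).$$

Set $F(t)=(\Delta(t)-\kappa)_+$ and $\xi=E[F(T);T\in I]$. The map $H$ is monotone and subadditive. So we can write
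$$b-\bar b=y_1+y_2+y_3,$$
where $y_3$ vanishes on $I$, while $y_1,y_2$ vanish off $I$ and satisfy $|y_1|\le CH[\kappa]$ and $|y_2|\le CH[F]$. We regard the $y_i$ as functions of $T$. Then
$$E|y_1|^2\le C\kappa r,\qquad E|y_2|\le C\sqrt{r\xi},\qquad E[\,|y_2|^2;T\in I_l]\le\frac{Cr\xi}{w_l}.\tag{8}$$
The first bound follows from (6) and Young's inequality, convolving the sequence $\sqrt{w_i\varepsilon_i}$ with $2^{-i/2}$. For the second, $E|y_2|\le C\sum_i(w_i\varepsilon_i\int_{I_i}F)^{1/2}$, and we use Cauchy–Schwarz and (6). The third follows from $\varepsilon_i\le Cr/w_i$.

Finally, (5) gives $|\bar b-EZ|\le C$, and then
$$|E[h(T)y_3]|\le Cw_n\qquad\text{whenever }|h|\le1.\tag{9}$$

**Step 3: the capped deficit decreases.** Fix $W\in[w_n,\frac14]$. Let $\mathcal G$ be the $\sigma$-field that records $T$ when $w(T)\ge W$, and otherwise records only the sign of $T$. Each of its two end atoms has probability at least $W/4$. On each of them $Z$ is conditionally log-concave, so its deficits are nonnegative.

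By the law of total variance, (8) and (9),
$$\begin{aligned}E[\Delta(T);w(T)\ge W]&\le\Delta-r+E\big|E[Z\mid\mathcal G]-\bar b\big|^2\\&\le\Delta-r+C_1\kappa r+C_1\frac{r\xi+w_n^2}{W},\end{aligned}\tag{10}$$
for an absolute $C_1\ge1$. Choose $K_0\ge2C_1$ and $\kappa_0\le1/(4C_1)$. Let $A$ be the left side of (b). Taking $W=w_n$ and $W=Kr$ in (10) gives, respectively,
$$A\le\Delta-\tfrac34r+2C_1K_0r-\tfrac12\xi,\qquad A\le\Delta-\tfrac34r+\frac{C_1(\xi+4K_0^2r)}K.$$
Average these with weights $\gamma=1/(8C_1K_0)$ and $1-\gamma$. For large $K$ the result is $A\le\Delta-r/4-\gamma\xi/4$, which is (b).

**Step 4: the remaining claims.** Put
$$Y_1=y_1-Ey_1,\qquad Y_2=(y_2-Ey_2-Ey_3)\mathbf 1_G-Y_1\mathbf 1_{G^c}.$$
Then (c) follows from (8), (9) and $P(G^c)\le Cr$.

The same bounds give $|\operatorname{Cov}(T,Z)|\le C(\sqrt{\kappa r}+\sqrt{r\xi}+r)$. By (b), $r+\xi\le\kappa/\alpha$, which proves the first part of (d). Now order the coordinates by decreasing deficit, and apply that part to each marginal $(X_i,\dots,X_d)$. The squared off-diagonal entries of $\operatorname{Cov}X$ sum to at most $2C\kappa\Delta$, which is below $1/4$ for small $\kappa_0$. Hence $\|\operatorname{Cov}X\|_{\rm op}\le\frac1{12}+\frac12$. ∎

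### C. Proofs of Theorem 2 and Corollary 3

**Reductions.** By compactness and Lemma 6 in dimension two, $\rho\le\rho_0$ forces $\rho\le1/4$ once $\Delta$ is below a threshold depending only on $\rho_0$. Since $\mathrm{TV}\le1$, we may assume that $\rho\le1/4$ and that $\delta=|\mu|+\Delta$ is below a small absolute constant.

Convolve $p$ with a Gaussian of variance $\sigma$, multiply by $e^{-\sigma|x|^2}$, restrict to the cube and normalize. This gives regular densities that converge to $p$ in $L^1$ as $\sigma\to0$. So it suffices to treat regular $p$ with $\rho\le1/2$.

**The revealing process.** Put $\kappa=20\Delta$. At step $n$, reveal the remaining coordinate $T_n$ with the largest conditional deficit $r_n$. Stop, and declare failure, if the event $G$ of Lemma 8 does not occur or if the new total deficit exceeds $\kappa$. Lemma 8 applies at each step that is performed, and all sums below run over those steps.

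Telescoping Lemma 8(b) gives
$$\kappa\,P(\text{failure at a step where }G\text{ occurs})+\alpha\,E\sum_n(r_n+\xi_n)\le\Delta.\tag{11}$$
Together with Lemma 8(a), this bounds the probability of failure by $1/20+C\Delta\le0.06$.

**The conditional means.** Let $\nu_n$ be the conditional mean of $T_n$ just before it is revealed. Start from the vector $\mu$. At each step, add the vector $Y_1+Y_2$ of Lemma 8(c) to the coordinates that remain unrevealed. The numbers $\nu_n$ are distinct coordinates of the final vector.

The $Y_1$ terms are orthogonal martingale increments, so (11) gives
$$E\Big(\sum_n\nu_n^2\Big)^{1/2}\le|\mu|+C\sqrt{\kappa\Delta}+C\Delta\le C\delta.$$
By (F4), $E|\sum_n\nu_n(T_n-\nu_n)|\le C\delta$.

**The density.** If there is no failure, then $\log p(X)=\sum_n\log f_n(T_n)$, where $f_n$ is the conditional density of $T_n$. Lemma 8(a), (11) and the last estimate give
$$E[\,|\log p(X)|\,;\text{no failure}]\le C\delta.$$
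By Markov's inequality, $P(|\log p|\le\varepsilon)\ge0.9$ for $\varepsilon=C\delta$. As $\delta$ is small, $U(|\log p|\le\varepsilon)\ge0.9e^{-\varepsilon}\ge3/4$.

The function $q(s)=U(\log p\ge s)$ is log-concave by Prékopa's theorem. It satisfies $q(-\varepsilon)\ge3/4$ and $q(2\varepsilon)\le1/4$. Hence $q(s)\le3^{-(s-2\varepsilon)/(3\varepsilon)}$ for $s\ge2\varepsilon$, and
$$\mathrm{TV}(P)=\int(p-1)_+=\int_0^\infty e^sq(s)\,ds\le C\varepsilon.$$
This proves (1). Lemma 1 gives $|\mu_j|+v_j\le Cg_j$, and (2) follows. ∎

**Proof of Corollary 3.** The first two moments are determined by integrals of the one- and two-dimensional distribution functions. So they are within $CD^*$ of those of $U$. Hence either $D^*\ge c$, and there is nothing to prove, or $\rho\le1/2$. In the second case apply (2) with $m=3$ and $g_j\le D^*$. ∎

### D. Proof of Theorem 4

Here constants may depend on $d,m,M$, where $p\le M$. Put $\zeta=\log N/N$ and $\eta=\tau^{1/(d+1)}$. The assumption on $\tau$ says that $\zeta\log N\le\eta^{d+2}$. For fixed $\theta$ it holds for all large $N$.

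Apply Bernstein's inequality to all boxes with corners on the grid of mesh $1/N$, and bracket any other box between two of these. With probability at least $1-1/N$, every box $R$ satisfies
$$|P_N(R)-P(R)|\le\sigma(R):=C\big(\sqrt{|R|\zeta}+\zeta\big).$$
We work on this event. For any $n$ disjoint boxes,
$$\sum\sigma(R)\le C(\sqrt{n\zeta}+n\zeta),\tag{12}$$
which is $O(\eta)$ when $n=O(\eta^{-d}\log N)$. A cell that is cut has $P_N(R)>\tau$, and hence $|R|\ge c\tau$. Each child has between $1/m$ and $1-1/m$ of its parent's volume. So the tree has depth $O(\log N)$, and $L\le C/\tau$.

**(b)** Let
$$e(R)=\int_R\Big|p-\frac{P(R)}{|R|}\Big|=2P(R)\,\mathrm{TV}(P_R).$$
The law $P_R$ is log-concave with density at most $M^2$. Each unit linear combination of two coordinates then has variance at least $c$, so $\rho(P_R)\le\rho_0(M)<1$. Also, $P(R)D^*(P_R)$ and $P(R)g_j(P_R)$ differ from their empirical versions by at most $2\sigma(R)$.

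Let $h_j$ be the $j$th side of $R$. Let $V_j(R)$ be the variation of $p$ along the segments of $R$ in direction $j$, integrated over the other coordinates. Then $P(R)g_j(P_R)\le h_jV_j(R)$. Since $p$ is unimodal on lines, $\sum V_j(R)\le2M$ over disjoint cells. Corollary 3 and Theorem 2 now give
$$e(R)\le\begin{cases}C(\tau+\sigma(R))&\text{if $R$ is a final cell},\\ C(h_jV_j(R)+\sigma(R))&\text{if $R$ is cut in direction }j.\end{cases}\tag{13}$$

Descend the tree, stopping at a final cell or at the first cell that is cut along a side of length at most $\eta$. This gives a partition $\mathcal Q$ whose sides are all at least $\eta/m$, so $\mathcal Q$ has $O(\eta^{-d})$ cells. By (12) and (13),
$$\sum_{R\in\mathcal Q}e(R)\le C(\tau\eta^{-d}+\eta)\le C\eta.$$
By the triangle inequality, refining a partition at most doubles this sum.

Each cut cell satisfies $\tau\le e(R)+2\sigma(R)$. Suppose that $n$ cut cells of a given depth lie inside members of $\mathcal Q$. Then $n\tau\le C(\eta+\sqrt{n\zeta}+n\zeta)$, so
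$$n\le C(\eta/\tau+\zeta/\tau^2)\le C\eta^{-d}.$$
Summing over depths gives $L\le C\eta^{-d}\log N$. Finally, $\|\hat p-p\|_1\le\sum_{R\text{ final}}(e(R)+\sigma(R))\le C\eta$.

**(a)** By (F1), $p\le M$ for some $M$. Fix $\varepsilon>0$. Cells with $P(R)<\varepsilon|R|$ have $e(R)\le2\varepsilon|R|$. On the other cells $P_R$ has density at most $M/\varepsilon$, so (13) holds with a constant $C_\varepsilon$. The same partition $\mathcal Q$, together with $L\le C/\tau$, gives
$$\|\hat p-p\|_1\le4\varepsilon+C_\varepsilon\eta+C\sqrt{\zeta/\tau}.$$
Let $N\to\infty$ and then $\varepsilon\to0$.

**(c)** For this density, every constant has $L^1$ error at least $c|R|\max_jh_j\ge c|R|^{1+1/d}$ on $R$. Jensen's inequality gives $\|\hat p-p\|_1\ge cL^{-1/d}$. Now use the bound on $L$ from (b). ∎

### E. Proof of Corollary 5

Take $n=C'd/\varepsilon^2$ observations on $Q_d$, with sample mean $\hat\mu$ and sample second moment matrix $\hat S$. Reject uniformity if any of the following holds:

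- $|\hat\mu|>c\varepsilon$;
- some entry of $\hat S-\mathrm{Id}/12$ exceeds $1/100$ in absolute value;
- $d/12-\operatorname{tr}\hat S>c\varepsilon$.

Here $c$ is small and $C'$ is then chosen large. Under $U$, Chebyshev's and Hoeffding's inequalities bound the rejection probability by $1/10$.

Suppose that $\mathrm{TV}(P)\ge\varepsilon$. Since $E|\hat\mu-\mu|^2\le d/(12n)$, one of the first two conditions holds with probability at least $0.9$, unless $|\mu|\le2c\varepsilon$ and $\rho<1/2$. In that remaining case, (1) gives $\Delta\ge4c\varepsilon$. The third statistic then has mean $\Delta-|\mu|^2\ge c\varepsilon+\Delta/4$.

To bound its variance, divide the coordinates into $J\le C(1+\Delta)$ groups, each either a singleton or of total deficit below $\kappa_0$. By Lemma 8(d) and approximation by regular laws, each group has covariance of operator norm at most $1$.

The thin-shell theorem [16] states that $\operatorname{Var}|Y|^2\le Ck$ for a log-concave $Y\in\mathbb R^k$ with mean zero and identity covariance. It extends to smaller covariances by adding an independent Gaussian, which can only increase this variance. Applying it to each centered group, and using $|\mu|\le1$, gives $\operatorname{Var}|X|^2\le CJd$. By Chebyshev's inequality, the test accepts with probability at most $C(1+\Delta)d/(n\Delta^2)\le1/10$. ∎
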